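\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,algorithm,algorithmic,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\algname}[1]{{\sf #1}\xspace}
\newcommand{\ladder}{{\sf LADDER}\xspace}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ns}[1]{\|#1\|^2}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\qedb}{\hfill$\square$}
\allowdisplaybreaks

\title{\ladder: Near-Optimal Bits in Few Rounds\\ for Distributed Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

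\begin{document}
\maketitle

\begin{abstract}
Accelerated methods with compression, such as \algname{CANITA}~\citep{canita}, train a convex model on $n$ workers in about $\sqrt N$ rounds, where $N=LR^2/\epsilon$, $L$ is the smoothness, $R$ is the norm of the target model and $\epsilon$ is the error. The number of bits they upload is proportional to the dimension. We show that for their standard application, logistic regression with bounded features, neither cost is necessary. Our method \ladder applies to linear models with a smooth convex loss and arbitrarily heterogeneous data. For every $T\ge1$ it uses $T$ rounds and $nN+N^2/T^4$ uploaded bits in total, both up to a factor $\exp(O((\log\log N)^2))$, whatever the dimension and the number of examples. We also prove that for $2\le n\lesssim N^2$ every $T$-round protocol needs $\Omega(nN+N^2/T^5)$ bits, with no restriction on its compressors or local computation. Hence the bit complexity is $nN^{1+o(1)}$, and \ladder attains it in about $1+(N/n)^{1/4}$ rounds rather than $\sqrt N$. At this number of bits, about $(N/n)^{1/5}$ rounds are necessary.
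\end{abstract}

\section{Introduction}

Linear models remain among the most widely used models in distributed and federated learning. Training one on $n$ workers means solving
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\qquad
f_i(x):=\E_{(a,b)\sim\cD_i}\,\phi(\inner ax;b).
\end{equation}
Here $\cD_i$ is the weighted finite dataset of worker $i$, with features $a$ and labels $b$, and $\phi$ is a convex loss. Logistic regression is the case $\phi(t;b)=\log(1+e^{-bt})$ with $b=\pm1$. It has no minimizer on separable data, so we compete with the best model of a given norm $R$.

\begin{definition}
Let $x^*$ minimize $f$ over $\{\n x\le R\}$. A random $\hat x\in\R^d$ is an $\epsilon$-solution if $\E f(\hat x)-f(x^*)\le\epsilon$.
\end{definition}

If $f$ has a minimizer of norm at most $R$, this is the notion used in~\citep{canita}. As there, the norm of $\hat x$ is unconstrained, and the two costs are the number of rounds and the number of bits that the workers upload. Throughout, $L$ is the smoothness of $\phi$, features have norm at most $1$, and
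\[N:=LR^2/\epsilon .\]

\subsection{Methods with compressed communication}

Generic compression~\citep{qsgd,diana} sends a fraction of every gradient, so the total cost stays proportional to $d$. For linear models this dependence can be removed by random projection. Acharya et al.~\citep{acharya} do so in a statistical setting, and \algname{CORE}~\citep{core} has a cost governed by the trace of the Hessian. Up to logarithms, $nN$ bits already follow from such tools: project to dimension $N$ and run coordinate descent. That takes about $N$ rounds, so acceleration is lost.

\subsection{Methods with acceleration}

Li and Richt\'arik~\citep{canita}, motivated by logistic regression, combined compression and acceleration for general convex problems. He, Huang and Yuan~\citep{he} improved the rate through a new analysis of \algname{ADIANA}~\citep{adiana} and proved a nearly matching lower bound for linear-span methods. Their uplink bound is still the benchmark in recent work~\citep{bicolor}. All these methods need about $\sqrt N$ rounds.

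Fewer rounds are possible if one machine receives a sample of the data~\citep{dsvrg}, and the sample can be reused~\citep{reuse}. Combined with a random projection, this gives $T$ rounds and about $nNT+N^2/T^2$ bits: there are $T$ gradients per worker and $N/T^2$ examples, all in dimension $N$. This is satisfactory for $n\ge N$. For polynomially smaller $n$, it exceeds $nN$ by a polynomial factor for every $T$.

\subsection{How many bits, and how many rounds?}

\begin{quote}\emph{How many bits does distributed logistic regression require? Can a method upload only that many bits and still be accelerated, or even take fewer rounds than acceleration does?}\end{quote}

The known lower bounds do not answer this. Those of~\citep{as,he} restrict the algorithm. Those of~\citep{ka,ghadiri} allow general protocols, but charge for both directions of communication and are stated in terms of $d$.

\begin{table}[t]
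\centering\small
\caption{Worst-case cost of an $\epsilon$-solution of \eqref{eq:prob}, omitting factors $N^{o(1)}$. The first two rows show leading terms as $\epsilon\to0$, at the largest compression parameter $\omega$ that keeps the accelerated rate.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\vspace{1mm}
\begin{tabular}{|l|c|c|}\hline
\bf Algorithm&\bf Rounds&\bf Total uploaded bits\\\hline
\algname{CANITA}~\citep{canita}, $\omega=n^{1/3}$&$\sqrt N$&$n^{2/3}d\sqrt N$\\
\algname{ADIANA}~\citep{he}, $\omega=\sqrt n$&$\sqrt N$&$d\sqrt{nN}$\\
Projection and coordinate descent (cf.~\citep{acharya,core})&$N$&$nN$\\
Projection and a reused sample (cf.~\citep{dsvrg,reuse})&$T$&$nNT+N^2/T^2$\\\hline
\ladder (Theorem~\ref{thm:main})&$T$&$nN+N^2/T^4$\\
\ladder (Corollary~\ref{cor})&$1+(N/n)^{1/4}$&$nN$\\\hline
Any protocol (Theorem~\ref{thm:lower})&$T$&$\Omega(nN+N^2/T^5)$\\\hline
\end{tabular}
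\end{table}

\section{Summary of Contributions}

\subsection{Near-optimal bits in fewer rounds than acceleration}

\ladder uploads about $N$ bits per worker on average, over the whole run, and finishes in about $1+(N/n)^{1/4}$ rounds (see Table~\ref{tab}). Equivalently, at a near-optimal number of bits, the error reached in $T$ rounds is
\[\frac{LR^2}{nT^4}\qquad\text{in place of}\qquad\frac{LR^2}{T^2}.\]
The factor $1/n$ requires no similarity between the workers' data. There is no conflict with the classical $\sqrt N$ lower bounds. Bounded features limit the \emph{trace} of the Hessian, and \ladder exploits this.

\subsection{Lower bounds for arbitrary protocols}

We prove that $\Omega(nN+N^2/T^5)$ bits are needed, already for logistic regression. The bound covers biased, correlated and adaptive compressors, local steps and second-order methods. It determines the bit complexity up to a factor $N^{o(1)}$. It also determines the cost $N^{2+o(1)}$ of finishing in $N^{o(1)}$ rounds when $n\le N$. Between these two ends our bounds differ by a factor of at most $T\cdot N^{o(1)}$, and we do not close this gap.

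\subsection{Proof techniques}

The algorithm writes the model as a sum of $O(\log\log N)$ random sketches of rapidly decreasing dimension. We show that re-optimizing a block of dimension about $k$ makes the objective $O(L/k)$-smooth in the next larger block, for any smooth convex loss. Long gradients are therefore needed rarely, and the frequent messages are short.

For the lower bound we plant a vector in the intersection of two random subspaces. An inequality from convex geometry shows that one message, however it is computed, can add only a little information about this vector.

\section{Preliminaries}

We write $C$ and $c$ for positive absolute constants that may change from line to line. Logarithms are natural. Let $\cD:=\frac1n\sum_i\cD_i$.

\subsection{Assumptions about the communication}

In each round the server broadcasts any information, free of charge. Every worker then replies with a word of a prefix-free code chosen by the server, possibly the empty word. At the end the server outputs $\hat x$. All parties may use randomness and unlimited computation. The number of rounds and the total number of uploaded bits are measured in the worst case.

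\subsection{Assumptions about the functions}

\begin{assumption}\label{asp}
Every feature vector has $\n a\le1$. The loss $\phi$ is known to all parties, and a label takes $O(\log N)$ bits. For each label $b$, the function $\phi(\cdot;b)$ is convex, its derivative is $L$-Lipschitz, and $|\phi'(0;b)|\le2LR$.
\end{assumption}

Logistic regression satisfies this with $L=1/4$ and any $R\ge1$.

\section{The \ladder Algorithm}\label{sec:alg}

\subsection{\ladder: description of the method}

After replacing $\phi(t;b)$ by $\phi(Rt;b)/(LR^2)$ we have $L=R=1$ and $\epsilon=1/N$. After decreasing $\epsilon$ by a constant factor, $N$ exceeds any given absolute constant.

\paragraph{Levels.} The parameter of the method is a power of two $s\in[1,N]$. Put $s_0=1$ and $s_{j+1}=\min\{2s_j^2,s\}$, and stop at the first index $J$ with $s_J=s$. Then $J=O(\log\log N)$ and $s_{j+1}\ge2s_j$ for $j<J$. For a large constant $C_0$, define
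\[
\mu_j:=\frac{s_j}N,\qquad k_j:=\Big\lceil\frac{C_0\log N}{\mu_j}\Big\rceil,\qquad
\tau_j:=N^{-5(j+1)},\qquad\Lambda:=(J+1)\log N .
\]

\paragraph{Sketched problem.} The server draws $S_j\in\R^{k_j\times d}$, $0\le j\le J$, with independent $\mathcal N(0,1/k_j)$ entries, and stacks them into a matrix $S$. The model is $x=S^\top u$ with $u=(u_0,\dots,u_J)$. Each worker replaces each feature vector $a$ by $z=(z_0,\dots,z_J)$ as follows. If $\n{S_ja}\le2$ for all $j$, then $z$ is $Sa$ with every coordinate rounded toward zero to a multiple of $N^{-12}$. Otherwise $z=0$. Let
\[F_i(u):=\E_{\cD_i}\phi(\inner zu;b),\qquad F:=\frac1n\sum_iF_i .\]

\paragraph{Subproblems.} A call $\Solve_j(p,q)$ fixes the larger blocks $(u_0,\dots,u_{j-1})=p$ and approximately minimizes
\begin{equation}\label{eq:sub}
\Psi(v):=F(p,v)+\frac{\mu_j}2\ns{v-q}
\end{equation}
over $v=(u_j,\dots,u_J)$. For $j<J$, split $v=(u_j,w)$ and $q=(q',q'')$, and put $\lambda:=\mu_{j+1}-\mu_j$. The call runs Nesterov's constant-momentum method on the partial envelope
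\begin{equation}\label{eq:env}
G(u_j,y):=\min_w\Big\{\Psi(u_j,w)+\frac\lambda2\ns{w-y}\Big\}.
\end{equation}
The minimization in \eqref{eq:env} is a subproblem of level $j+1$.

At level $J$ the server runs \algname{SVRG}~\citep{svrg} on a stored sample, which all calls share. Algorithm~\ref{alg} gives the details, with
\[
\kappa_j:=\frac{44s_{j+1}}{s_j},\quad t_j:=\Big\lceil2\sqrt{\kappa_j}\log\frac{N^4}{\tau_j^2}\Big\rceil,\quad
\tau:=\tau_{J+1},\quad m:=\Big\lceil\frac{4000}{\mu_J}\Big\rceil,\quad\ell:=\Big\lceil\log_2\frac{N^{40}}{\tau^4}\Big\rceil .
\]
Each uploaded number occupies a word of $C\Lambda^2$ bits, and is clipped if it does not fit.

\begin{algorithm}[t]
\caption{\ladder}\label{alg}
\begin{algorithmic}[1]
\STATE Broadcast $S$. Draw $\ell m$ independent examples from $\cD$, each from a uniformly chosen worker. Their owners upload $(z_J,b)$, and the server stores them in $\ell$ batches of size $m$.
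\STATE Let $\hat u$ be $\Solve_0(\emptyset,0)$ projected onto $\{\n u\le2N^2\}$. Output $\hat x=S^\top\hat u$.
\item[] \vspace{1mm}{\bf Routine} $\Solve_j(p,q)$ for $j<J$:
\STATE Starting from $0$, run $t_j$ steps of Nesterov's method on $G$, with smoothness $22\mu_{j+1}$ and strong convexity $\mu_j/2$. Return the last iterate. Estimate $\nabla G(u_j,y)$ as follows:
\STATE \quad Compute $w=\Solve_{j+1}\big((p,u_j),\,(\mu_jq''+\lambda y)/\mu_{j+1}\big)$.
\STATE \quad Worker $i$ uploads $g_i$, which is $\nabla_{u_j}F_i(p,u_j,w)$ rounded to multiples of $\tau_{j+1}$.\label{line:up}
\STATE \quad Use the estimate $\big(\frac1n\sum_ig_i+\mu_j(u_j-q'),\ \lambda(y-w)\big)$.
\item[] \vspace{1mm}{\bf Routine} $\Solve_J(p,q)$:
\STATE For each example, let $o$ be $\inner{(z_0,\dots,z_{J-1})}p$ rounded to a multiple of $\tau$. The owners upload $o$ for the stored examples.
\STATE Starting from $0$, the server runs $\ell$ epochs of \algname{SVRG} with stepsize $1/200$ on
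\[\tilde\Psi(v):=\E_\cD\big[\phi(o+\inner{z_J}v;b)+\tfrac{\mu_J}2\ns{v-q}\big].\]
Epoch $r$ uses batch $r$ and ends at a uniformly chosen inner iterate. At the start of an epoch, each worker uploads its local gradient rounded to multiples of $\tau N^{-20}$.
\STATE Draw a fresh $\zeta$ uniformly from $[0,1]$. Return the result with each coordinate rounded down to the grid $\tau(\mathbb Z+\zeta)$.\label{line:round}
\end{algorithmic}
\end{algorithm}

\subsection{\ladder vs existing methods}

\begin{itemize}
\item \algname{CANITA} compresses every gradient at one rate, with fresh noise. \ladder fixes its sketches once and uploads different blocks at different frequencies. Block $j$ has about $N/s_j$ coordinates and is uploaded about $\sqrt{s_{j+1}}\le\sqrt2\,s_j$ times.
\item Each level resembles an accelerated proximal point method~\citep{catalyst}, and multi-level sketches have been used to precondition linear systems~\citep{dmy}. Here the sketches are extra variables rather than a preconditioner. This is what lets us treat nonquadratic losses without ever forming a long gradient in an inner loop.
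\item The last level follows~\citep{dsvrg}. The idea that a sample can be reused when subproblems are solved to high accuracy is due to Jin et al.~\citep{reuse}. We implement it by rounding to a random grid, as in~\citep{sz}.
\end{itemize}

\section{Convergence Results and Lower Bounds}

\subsection{Generic convergence result}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds and $N\ge16$, and put $\Gamma:=\exp(C(\log\log N)^2)$. Given $T\ge1$, let $s$ be the largest power of two not exceeding $\min\{T^2,N\}$. Then \ladder finds an $\epsilon$-solution of \eqref{eq:prob} in at most $\Gamma T$ rounds, and the workers upload at most
\[\Gamma\Big(nN+\frac{N^2}{T^4}\Big)\]
bits in total.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The theorem also applies to a convex $L_0$-Lipschitz loss, such as the hinge loss, with $N=2L_0^2R^2/\epsilon^2$. Indeed, the $(L_0^2/\epsilon)$-smooth Moreau envelope of such a loss is within $\epsilon/2$ of it everywhere.

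\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $\epsilon\le c$, $2\le n\le c/\epsilon^2$ and $d\ge1/\epsilon$. Suppose that a protocol with $T$ rounds and $B$ uploaded bits finds an $\epsilon$-solution, with $R=1$, of every logistic regression problem \eqref{eq:prob} with $\n a\le1$. Then
\[B\ge c\Big(\frac n\epsilon+\frac1{\epsilon^2T^5}\Big).\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Rescaling the loss gives $\Omega(nN+N^2/T^5)$ for the class of Assumption~\ref{asp}, for all $L$ and $R$.

The first term comes from an argument familiar from distributed mean estimation~\citep{bgmnw}. For the second, the closest work is that of Dagan, Kur and Shamir~\citep{dks}, who use intersections of random subspaces for streaming lower bounds, and of Ghadiri et al.~\citep{ghadiri}, who use the spherical Radon transform for a different communication problem.

\subsection{Detailed convergence result}

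Take $T=\lceil(N/n)^{1/4}\rceil$ in Theorem~\ref{thm:main}, and solve for $T$ in Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor}
Under Assumption~\ref{asp}, \ladder finds an $\epsilon$-solution with $O(\Gamma nN)$ bits in $O(\Gamma(1+(N/n)^{1/4}))$ rounds. In the setting of Theorem~\ref{thm:lower}, every protocol needs $\Omega(nN)$ bits, and every protocol with $O(\Gamma nN)$ bits needs $\Omega((N/(\Gamma n))^{1/5})$ rounds.
\end{corollary}

\section{Conclusion}

Distributed logistic regression with bounded features costs about $LR^2/\epsilon$ bits per worker, in any sufficiently large dimension. This cost is compatible with a number of rounds far below that of accelerated gradient methods. Our results are asymptotic: the factor $\Gamma$ is large at practical sizes, and we make no empirical claim. Two questions remain open. One is whether $\Gamma$ can be made polylogarithmic. The other is the exact exponent of $T$, which we place between $4$ and $5$ and conjecture to be $4$.

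\appendix

\section{Missing Proof for Theorem~\ref{thm:main}}\label{app:upper}

We use the normalization of Section~\ref{sec:alg}. For large $N$ we have $\sum_jk_j\le N^2$, $\kappa_j\le N^2$ and $\ns z\le4(J+1)\le N$. So $F$ and every $F_i$ are $N$-smooth, and their gradients at $0$ have norm at most $N$. As $\mu_j\ge1/N$, the minimizer $v^*$ of \eqref{eq:sub} satisfies
\begin{equation}\label{eq:vstar}
\n{v^*}\le\n{\nabla\Psi(0)}/\mu_j\le N^2(1+\n p)+\n q .
\end{equation}
A call $\Solve_j(p,q)$ is \emph{admissible} if $\n p,\n q\le1/\tau_j$, in which case $\n{v^*}\le3N^2/\tau_j$. Its answer is \emph{accurate} if it lies within distance $\tau_j$ of $v^*$.

\subsection{Four lemmas}

The lemmas are proved in Appendix~\ref{app:lemmas}. The first says that a smaller block can cancel most of the effect that a larger block has on the predictions.

\begin{lemma}\label{lem:sketch}
Every $a$ with $\n a\le1$ satisfies $\E_S\ns{Sa-z}\le N^{-20}$. Moreover, with probability at least $1-N^{-10}$, the matrix $S$ is \emph{good} in the following sense. For all $j<J$ and $\delta\in\R^{k_j}$ there is $\delta'\in\R^{k_{j+1}}$ with
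\[\ns{\delta'}\le3\ns\delta,\qquad\E_\cD\big(\inner{z_j}\delta+\inner{z_{j+1}}{\delta'}\big)^2\le14\mu_{j+1}\ns\delta .\]
\end{lemma}

This cancellation bounds the condition number of the envelope by $\kappa_j$.

\begin{lemma}\label{lem:env}
If $S$ is good, then $G$ in \eqref{eq:env} is $(\mu_j/2)$-strongly convex and $22\mu_{j+1}$-smooth, and its minimizer is $v^*$. If $w^*$ attains the minimum in \eqref{eq:env}, then $\nabla G(u_j,y)=(\nabla_{u_j}\Psi(u_j,w^*),\lambda(y-w^*))$.
\end{lemma}

Next we pass accuracy up through the levels.

\begin{lemma}\label{lem:rec}
Let $S$ be good, and replace $\Solve_J$ by a routine that answers every admissible call accurately. Then every admissible call, at any level, is answered accurately, makes only admissible calls, and clips no number in Line~\ref{line:up}.
\end{lemma}

For the last level, define the \emph{ideal answer} as the exact minimizer of $\tilde\Psi$, rounded as in Line~\ref{line:round}. It does not depend on the stored sample.

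\begin{lemma}\label{lem:last}
Fix $S$ and an admissible input $(p,q)$ of level $J$. The ideal answer is accurate for every $\zeta$. Over the stored sample, the choices of \algname{SVRG} and $\zeta$, the routine $\Solve_J(p,q)$ returns the ideal answer with probability at least $1-N^{-16}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Cost.} We have $t_j\le C\Lambda\sqrt{s_{j+1}/s_j}$ and $\ell\le C\Lambda$. So Line~\ref{line:up} is executed at most $(C\Lambda)^{j+1}\sqrt{s_{j+1}}$ times at level $j$, and there are at most $(C\Lambda)^J\sqrt s\le N$ calls of level $J$. Each of these calls takes $\ell+1$ rounds. The total number of rounds is thus at most $(C\Lambda)^{J+2}\sqrt s$.

Since $\sqrt{s_{j+1}}\le\sqrt2s_j$ and $k_j\le C\Lambda N/s_j$, each level $j<J$ uploads at most $(C\Lambda)^{J+1}nN$ words. A call of level $J$ uploads $\ell m+\ell nk_J\le C\Lambda^2nN/s$ words. The stored sample takes $\ell m(k_J+1)\le C\Lambda^2N^2/s^2$ words, once. A word has $C\Lambda^2$ bits, $(C\Lambda)^{J+5}\le\Gamma$, and $s\ge\frac12\min\{T^2,N\}$. Both cost bounds follow.

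\paragraph{Reusing the sample.} Fix a good $S$. Consider the \emph{ideal run}, which uses the same shifts $\zeta$ as the real run but gives the ideal answer to every call of level $J$. By Lemmas~\ref{lem:rec} and~\ref{lem:last}, all its calls are admissible and accurately answered.

The input of its $t$-th call of level $J$ depends only on $S$, the data and the earlier shifts. So Lemma~\ref{lem:last} applies to this input. By a union bound, with probability at least $1-N^{-15}$ the real routine returns the ideal answer on all these inputs. In that case the real and ideal runs coincide, by induction on $t$.

\paragraph{Accuracy.} Let $\Psi_0(u):=F(u)+\ns u/(2N)$. It is $(N+1)$-smooth, and its minimizer $u^*$ has norm at most $N^2$ by \eqref{eq:vstar}. We have shown that $\n{\hat u-u^*}\le N^{-5}$ with probability at least $1-2N^{-10}$, and $\n{\hat u-u^*}\le3N^2$ always holds. With $u^\circ:=(S_0x^*,0,\dots,0)$, for which $\E\ns{u^\circ}\le1$, we obtain
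\begin{equation}\label{eq:acc}
\E F(\hat u)\le\E\Psi_0(\hat u)\le\E\Psi_0(u^*)+N^{-3}\le\E F(u^\circ)+\frac1{2N}+N^{-3}.
\end{equation}
Both $u=\hat u$ and $u=u^\circ$ satisfy $\n u\le\rho:=2N^2+\n{S_0x^*}$. We use $|\phi'(t;b)|\le2+|t|$ and $\n z\le\n{Sa}$, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:sketch}:
\[
\E|f(S^\top u)-F(u)|\le\E_\cD\E_S\big[(2+\rho\n{Sa})\,\rho\,\n{Sa-z}\big]\le N^5\cdot N^{-10}.
\]
Finally, $\inner{S_0a}{S_0x^*}$ has mean $\inner a{x^*}$ and variance at most $2/k_0$. Smoothness of $\phi$ gives $\E f(S^\top u^\circ)\le f(x^*)+1/k_0\le f(x^*)+1/(4N)$. Together with \eqref{eq:acc}, this yields $\E f(\hat x)\le f(x^*)+1/N$. \qedb

\section{Missing Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We prove the two terms separately. Both constructions use at most $1/\epsilon$ coordinates, and we ignore the other coordinates of $\hat x$. Write
\[\log(1+e^{-bt})=\log2+h(t)-bt/2,\qquad h(t):=\log\cosh(t/2).\]
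We need three elementary bounds:
\begin{equation}\label{eq:h}
0\le h(t)\le\frac{t^2}8,\qquad h(t)\ge\frac{t^2}9\ \text{ if }|t|\le1,\qquad h(t)-\frac{yt}2\ge-y^2\ \text{ if }|y|\le1 .
\end{equation}
For the third, the infimum over $t$ is $-\frac{1+y}2\log(1+y)-\frac{1-y}2\log(1-y)$, and $\log(1\pm y)\le\pm y$.

Once the coins are fixed, the transcript $\Pi$ has entropy at most $B$. Each of its values corresponds to a product set of inputs, so independent inputs remain independent given $\Pi$. We also use the variational inequality
\begin{equation}\label{eq:dv}
\E_\nu\psi\le\KL(\nu\|\sigma)+\log\E_\sigma e^\psi .
\end{equation}

\subsection{The term $n/\epsilon$}\label{app:bits}

Let $k:=\lfloor1/(400\epsilon)\rfloor$. We may assume that $k$ is large and $n\le k^2$. Put $r:=\lceil k^2/n\rceil$ and $M:=nr\in[k^2,2k^2]$. Each worker spreads weight $1/2$ evenly over the examples $(e_j,\pm1)$, $j\le k$. It spreads the other half over $r$ private examples with label $+1$ and independent features uniform on $\{\pm k^{-1/2}\}^k$. Let $g$ be the mean of all $M$ private features $a_l$. Then
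\[
f(x)-\log2=\frac1{2k}\sum_jh(x_j)+\frac1{2M}\sum_lh(\inner{a_l}x)-\frac14\inner gx .
\]

\paragraph{The benchmark.} Let $\hat\Sigma:=\frac1M\sum_la_la_l^\top$. Then $\E\n{\hat\Sigma}\le1/k+\E\n{\hat\Sigma-I/k}_F\le1/k+M^{-1/2}\le2/k$. Khintchine's inequality gives $\E\n g\ge\E\n g_1/\sqrt k\ge(3M)^{-1/2}\ge1/(3k)$. Evaluating $f$ at the point of norm $1/5$ in the direction of $g$,
\[\E f(x^*)-\log2\le\frac3{400k}-\frac1{60k}\le-\frac1{120k}.\]

\paragraph{The protocol.} Fix the coins so that the error, averaged over the data, is at most $\epsilon$. Let $Y_i$ be the sum of the private features of worker $i$, and let a bar denote conditional expectation given $\Pi$. We have $\E e^{\inner v{Y_i}}\le e^{r\ns v/(2k)}$ for all $v$. Applying \eqref{eq:dv} with $v=k\bar Y_i/r$ gives $\E\ns{\bar Y_i}\le\frac{2r}kI(Y_i;\Pi)$. The $Y_i$ are centered, independent, and independent given $\Pi$. Therefore
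\[
\E\ns{\bar g}=\E\ns g-\E\ns{g-\bar g}=\frac1{M^2}\sum_i\E\ns{\bar Y_i}\le\frac{2rB}{kM^2}\le\frac{2B}{nk^3}.
\]
If $\n{\bar g}_\infty\le1/k$, then \eqref{eq:h} with $y=k\bar g_j$ gives $\E[f(\hat x)\mid\Pi]-\log2\ge-\frac k2\ns{\bar g}$. By Jensen's inequality, $\bar g_j$ inherits from $g_j$ the sub-Gaussian variance bound $1/(Mk)$. So the opposite case has probability at most $2ke^{-k/2}$, and there we use $f\ge0$. Altogether,
\[\frac1{400k}\ge\epsilon\ge\frac1{120k}-\frac B{nk^2}-2ke^{-k/2}.\]
Hence $B\ge nk/200\ge cn/\epsilon$.

\subsection{The term $1/(\epsilon^2T^5)$}

Let $D$ be even, and let $\theta$ be uniform on the unit sphere of $\R^D$. Given $\theta$, let $V_1,V_2$ be independent uniform subspaces of dimension $D/2$ that contain $\theta$. Let $g:=\theta+\xi/\sqrt\gamma$, where $\xi\sim\mathcal N(0,I_D)$ is independent of everything else. The following lemma is proved in Appendix~\ref{app:speed}.

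\begin{lemma}\label{lem:speed}
Let $D\ge4$. Two parties hold $V_1$ and $V_2$, and both know $g$. They run a deterministic protocol with $2T$ alternating messages whose transcript $\Pi$ has entropy at most $B$. Then $I(\theta;g,\Pi)\le4T\gamma+8TB/D$.
\end{lemma}

\paragraph{Parameters.} Put $\alpha:=1/100$, $c_1:=\alpha/32$ and $c_2:=c_1^2/8$, and let $C_1$ be a large constant. Define
\[
\mu:=\Big(\frac{c_2}{8C_1T}\Big)^2,\qquad D:=2\Big\lfloor\frac{\mu\alpha^2}{160\epsilon}\Big\rfloor,\qquad\gamma:=\frac{c_2D}{8T}=C_1D\sqrt\mu .
\]
If $\epsilon T^3$ exceeds a small constant, then $1/(\epsilon^2T^5)=O(1/\epsilon)$ and Appendix~\ref{app:bits} suffices. So we may assume that $D/T$ exceeds a large constant. In particular $D\sqrt\mu\ge1$.

\paragraph{The data.} Divide the workers into two groups, each containing at least a third of them. A worker of group $i$ holds:
\begin{itemize}
\item weight $1/2$, spread evenly over an orthonormal basis of $V_i^\perp$ with both labels;
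\item weight $\mu$, spread evenly over $e_1,\dots,e_D$ with both labels;
\item weight $4\alpha\mu/\sqrt{\gamma D}$ on $a_0:=\sqrt{\gamma/(4D)}\,g$ with label $+1$ (on $0$ instead, if $\n{a_0}>1$);
\item the remaining weight on the zero vector.
\end{itemize}
Let $P_i$ be the projection onto $V_i^\perp$. Let $Q:=I+(P_1+P_2)/\mu$, viewed as an operator on $\theta^\perp$, and let $g_\perp$ be the component of $g$ in $\theta^\perp$. Call the instance \emph{typical} if
\[\n{a_0}\le1,\qquad\tfrac12\le\inner g\theta\le2,\qquad g_\perp^\top Q^{-1}g_\perp\le\tfrac1{121}.\]

We claim that this has probability at least $0.9$. The first two conditions fail with negligible probability, because $D$ and $\gamma$ are large and $\gamma\le D/4$. For the third, realize $V_1^\perp$ and $V_2^\perp$ as the row spaces of the two halves of a standard Gaussian $D\times(D-1)$ matrix $W$ on $\theta^\perp$. With probability at least $1-e^{-D/2}$ we have $\n W\le3\sqrt D$, and then $P_1+P_2\succeq W^\top W/(9D)$. Delete $j:=\lceil D\sqrt\mu\rceil$ columns of $W$ to get $W'$. The inverse Wishart formula gives $\E\tr(W'^\top W')^{-1}=(D-1-j)/j$. By eigenvalue interlacing,
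\[\E\tr\Big(I+\frac{W^\top W}{9D\mu}\Big)^{-1}\le j+\frac{9D^2\mu}j\le11D\sqrt\mu=\frac{11\gamma}{C_1}.\]
Since $\E_\xi\,g_\perp^\top Q^{-1}g_\perp=\tr Q^{-1}/\gamma$, Markov's inequality proves the claim.

\paragraph{A solution reveals $\theta$.} Fix a typical instance and put $\Phi:=\frac D\mu(f-\log2)$. This function is convex, $\Phi(0)=0$, and its linear part is $-\alpha\inner gx$. Write $x=t\theta+y$ with $y\perp\theta$, and let $\rho^2:=t^2+y^\top Qy\ge\ns x$. For $\n x\le1$, the bounds \eqref{eq:h} give
\begin{equation}\label{eq:Phi}
\Phi(x)\ge\frac{\rho^2}{27}-\alpha\inner gx\ge\frac{\rho^2}{27}-\alpha\Big(2t_++\frac\rho{11}\Big).
\end{equation}
The right side is positive when $\n x=1$. By convexity, the set $\{\Phi\le0\}$ lies in the unit ball, so $x^*$ is a global minimizer. Next, $P_i\theta=0$ and $h(t)-t/2\le-3t/8$ on $[0,1]$. Hence
\[\Phi(x^*)\le\Phi(\alpha\theta)\le\frac{\alpha^2}8-\frac34\alpha^2\inner g\theta\le-\frac{\alpha^2}4 .\]
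We have $D\epsilon/\mu\le\alpha^2/80$. By Markov's inequality, $\Phi(\hat x)\le-\alpha^2/8$ with probability at least $0.9$. In that case $\n{\hat x}\le1$, and minimizing \eqref{eq:Phi} over $\rho$ gives
\[2\alpha t_+\ge\frac{\alpha^2}8-\frac{27\alpha^2}{4\cdot121}\ge\frac{\alpha^2}{16}.\]
Thus $\inner{\hat x}\theta\ge c_1$.

\paragraph{Conclusion.} We can fix the coins so that the event $\{\n{\hat x}\le1,\ \inner{\hat x}\theta\ge c_1\}$ has probability at least $1/2$ over the instance. If $\hat x$ were independent of $\theta$, this probability would be at most $e^{-c_1^2D/2}$. Data processing gives $I(\theta;g,\Pi)\ge c_1^2D/4-\log2\ge c_2D$.

Now regard each group as one party and each round as two messages. Since $4T\gamma=c_2D/2$, Lemma~\ref{lem:speed} gives
\[B\ge\frac{c_2D^2}{16T}\ge\frac c{\epsilon^2T^5}.\]
This completes the proof of Theorem~\ref{thm:lower}. \qedb

\section{Missing Proofs for the Five Lemmas}\label{app:lemmas}

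\subsection{Proof of Lemma~\ref{lem:sketch}}

Gaussian concentration gives $\Pr(\n{S_ja}>2)\le e^{-k_j/2}\le N^{-C_0/2}$. Also $\E\n{Sa}^4\le3(J+1)^2$, and rounding contributes at most $N^2\cdot N^{-24}$. The first claim follows from the Cauchy--Schwarz inequality. By Markov's inequality, with probability at least $1-N^{-19}$,
\begin{equation}\label{eq:round}
\E_\cD\ns{Sa-z}\le1/N .
\end{equation}

We use the following result of~\citep{kl}. Let $\hat\Sigma$ be the empirical covariance of $k$ independent $\mathcal N(0,\Sigma)$ vectors, where $\n\Sigma\le1$. If $t\ge1$ and $k\ge\tr\Sigma+t$, then $\n{\hat\Sigma-\Sigma}\le C\sqrt{(\tr\Sigma+t)/k}$ with probability at least $1-e^{-t}$.

Let $A:=\E_\cD\,aa^\top$ and $K_j:=A^{1/2}S_j^\top S_jA^{1/2}$. Apply the result with $t=12\log N$ and $\Sigma=A(A+\mu_jI)^{-1}$, whose trace is at most $1/\mu_j$ because $\tr A\le1$. With probability at least $1-N^{-11}$, for all $j$,
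\[\tfrac12(A+\mu_jI)\preceq K_j+\mu_jI\preceq\tfrac32(A+\mu_jI).\]
Write $\mu=\mu_{j+1}\ge\mu_j$. Then $K_j\preceq3(K_{j+1}+\mu I)$. With $y:=A^{1/2}S_j^\top\delta$, the formula for the optimal value of ridge regression gives
\[
\min_{\delta'}\Big\{\ns{y+A^{1/2}S_{j+1}^\top\delta'}+\mu\ns{\delta'}\Big\}=\mu\,y^\top(K_{j+1}+\mu I)^{-1}y\le3\mu\ns\delta .
\]
So the minimizer satisfies $\ns{\delta'}\le3\ns\delta$ and $\E_\cD(\inner{S_ja}\delta+\inner{S_{j+1}a}{\delta'})^2\le3\mu\ns\delta$. By \eqref{eq:round}, replacing $Sa$ with $z$ raises the last bound to at most $6\mu\ns\delta+\frac2N\cdot4\ns\delta\le14\mu\ns\delta$. \qedb

\subsection{Proof of Lemma~\ref{lem:env}}

Let $H(u_j,y,w)$ be the function minimized in \eqref{eq:env}. Minimizing first over $y$ shows that $G$ is minimized at $v^*$. Since $\lambda\ge\mu_j$, we have $\mu_j\ns w+\lambda\ns{w-y}\ge\frac{\mu_j}2\ns y$. So $H-\frac{\mu_j}4(\ns{u_j}+\ns y)$ is jointly convex, and its minimum over $w$ is convex. This proves strong convexity.

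For smoothness, move $(u_j,y)$ by $(\delta,\delta_y)$. Move $w^*$ by the vector $\delta'$ of Lemma~\ref{lem:sketch}, padded with zeros. Since $\nabla_wH=0$ at $w^*$ and $\phi$ is $1$-smooth,
\[G(u_j+\delta,y+\delta_y)\le G(u_j,y)+\inner{\nabla_{u_j}H}\delta+\inner{\nabla_yH}{\delta_y}+\tfrac12\Delta,\]
where
\begin{align*}
\Delta&=\E_\cD\big(\inner{z_j}\delta+\inner{z_{j+1}}{\delta'}\big)^2+\mu_j(\ns\delta+\ns{\delta'})+\lambda\ns{\delta'-\delta_y}\\
&\le\mu_{j+1}\big((14+2+6)\ns\delta+2\ns{\delta_y}\big).
\end{align*}
A convex function with such an upper bound at every point is differentiable, with the stated gradient and smoothness. \qedb

\subsection{Proof of Lemma~\ref{lem:rec}}

Consider Nesterov's constant-momentum method on a $\mu$-strongly convex function with condition number $\kappa$, with gradient errors of norm at most $\eta$. Proposition~4 of~\citep{slb}, after summing its geometric series and converting function values to distances, gives
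\begin{equation}\label{eq:agd}
\n{v^t-v^*}\le2\sqrt\kappa\,e^{-t/(2\sqrt\kappa)}\n{v^0-v^*}+4\sqrt\kappa\,\eta/\mu .
\end{equation}

We use downward induction on $j$. Within an admissible call of level $j<J$, we show by induction on the steps that every recursive call is admissible and every gradient error is at most $\eta:=3N\tau_{j+1}$. For this $\eta$, the last term of \eqref{eq:agd} is at most $24N^3\tau_{j+1}\le\tau_j/2$.

Suppose that the claim holds so far. By Lemma~\ref{lem:env} and \eqref{eq:agd}, the iterates so far lie within $2N\n{v^*}+1$ of $v^*$. The momentum is at most $1$ and $\n{v^*}\le3N^2/\tau_j$, so the next query $(u_j,y)$ has norm at most $N^4/\tau_j$. The next recursive call is therefore admissible.

The objective of that call differs by a constant from the one in \eqref{eq:env}, so $\n{w-w^*}\le\tau_{j+1}$. By \eqref{eq:vstar}, the uploaded numbers have size $e^{O(\Lambda)}$ and are not clipped. The gradient error is at most $(N+\sqrt{k_j}+\lambda)\tau_{j+1}\le\eta$, which proves the claim.

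After $t_j$ steps, the first term of \eqref{eq:agd} is at most $2N\cdot\tau_j^2N^{-4}\cdot3N^2/\tau_j\le\tau_j/2$. So the answer is accurate. \qedb

\subsection{Proof of Lemma~\ref{lem:last}}

Write $\mu=\mu_J$, and let $\tilde v$ minimize $\tilde\Psi$. The gradients of $\Psi$ and $\tilde\Psi$ differ by at most $2\tau$, so $\n{\tilde v-v^*}\le2N\tau$. Rounding moves $\tilde v$ by at most $N\tau$. Since $3N\tau\le\tau_J$, the ideal answer is accurate.

By Theorem~1 of~\citep{svrg}, for convex $L'$-smooth components with a $\mu$-strongly convex mean, an exact epoch with stepsize $\beta$ multiplies the expected optimality gap by at most
\[\frac1{\mu\beta(1-2L'\beta)m}+\frac{2L'\beta}{1-2L'\beta}.\]
Here $L'=5$ and $\beta=1/200$, so this factor is at most $2/19<1/8$.

Our full gradient has an error $e$ with $\n e\le\tau N^{-19}$, which is determined before the batch is used. So our epoch is an exact epoch for $\tilde\Psi+\inner e\cdot$. Let $\mathcal E$ and $\mathcal E_e$ be the optimality gaps of $\tilde\Psi$ and of this tilted function. Strong convexity gives
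\[\mathcal E_e(v)=\mathcal E(v)+\inner e{v-\tilde v}+\mathcal E_e(\tilde v)\le2\mathcal E(v)+\ns e/\mu,\]
and the same bound holds with the two functions exchanged. An epoch from $v$ to $v^+$ therefore satisfies $\E\,\mathcal E(v^+)\le\frac12\mathcal E(v)+2\ns e/\mu$. As $\mathcal E(0)\le\tau^{-2}$, the result $v$ of the $\ell$ epochs has $\E\,\mathcal E(v)\le5\tau^2N^{-37}$. Hence $\E\n{v-\tilde v}_1\le\tau N^{-16}$. Over $\zeta$, the roundings of $v$ and $\tilde v$ differ with probability at most $\n{v-\tilde v}_1/\tau$.

It remains to check that nothing is clipped. A gradient step on one component is nonexpansive. So each inner step of an epoch that starts at $v$ increases the distance from $v$ by at most $\beta\n{\nabla\tilde\Psi(v)+e}$. An epoch thus multiplies $1+\n{v-\tilde v}$ by at most $N^2$. All uploaded numbers have size $e^{O(\Lambda^2)}$ and precision $e^{-O(\Lambda)}$, so they fit in a word. \qedb

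\subsection{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

Let $Z$ consist of $g$ and the messages sent so far. Put $I_0:=I(\theta;Z)$ and $I_i:=I(\theta;Z\mid V_i)$ for $i=1,2$.

\paragraph{Each $I_i$ is at least about $I_0/2$.} We use the Busemann--Straus--Grinberg inequality in the form proved in~\citep{gardner}. For a bounded Borel set $K\subset\R^D$ and a uniform subspace $V$ of dimension $k$,
\[\E\Big(\frac{\mathrm{vol}_k(K\cap V)}{b_k}\Big)^D\le\Big(\frac{\mathrm{vol}_D(K)}{b_D}\Big)^k,\]
where $b_k$ is the volume of the unit ball of $\R^k$. We convert it into an entropy inequality by the duality of~\citep{cce}.

Fix a value of $Z$. Let $\pi$ be the posterior density of $\theta$ with respect to the uniform probability measure on the sphere. It is bounded, because the likelihood of $g$ is bounded in $\theta$ and the messages are discrete. Let $\mathcal R(V)$ be the mean of $\sqrt\pi$ over the unit sphere of $V$. For $k=D/2$ and $K=\{t\theta:\n\theta=1,\ 0\le t\le\pi(\theta)^{1/D}\}$, polar coordinates turn the inequality into $\E\,\mathcal R(V)^D\le1$.

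Under the prior, $V_i$ is uniform, and given $V_i$ the vector $\theta$ is uniform on its unit sphere. Apply \eqref{eq:dv} to the law of $\theta$ given $(V_i,Z)$ with $\psi=\frac12\log\pi$. Apply it again to the law of $V_i$ given $Z$ with $\psi=D\log\mathcal R$. Averaging over $Z$ gives
\[\tfrac12I_0\le I_i+\E\log\mathcal R(V_i)\le I_i+I(V_i;Z)/D .\]
We have $I(V_i;g)\le I(\theta;g)\le\gamma/2$, and the messages have entropy at most $B$. So at all times
\begin{equation}\label{eq:half}
I_i\ge\tfrac12I_0-\eta,\qquad\eta:=(B+\gamma/2)/D .
\end{equation}

\paragraph{The sum $I_1+I_2$ is at most about $I_0$.} Initially $I_i\le I_0\le\gamma/2$, because $g$ is independent of $V_i$ given $\theta$. Suppose that party~1 sends a message $X$. It is a function of $(V_1,Z)$, so $I_1$ does not change. Given $(\theta,Z)$, the two subspaces are independent, and hence so are $X$ and $V_2$. Therefore
\[I(\theta;X\mid Z,V_2)=H(X\mid Z,V_2)-H(X\mid Z,\theta)\le I(\theta;X\mid Z).\]
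So $I_2$ grows by no more than $I_0$ does. The same argument applies to party~2, and at all times
\begin{equation}\label{eq:sum}
I_1+I_2\le I_0+\gamma/2 .
\end{equation}

\paragraph{One message adds little.} Before party $i$ speaks, \eqref{eq:half} and \eqref{eq:sum} give $I_i\le\frac12I_0+\eta+\gamma/2$. Its message leaves $I_i$ unchanged. By \eqref{eq:half}, the new value of $I_0$ is at most $2I_i+2\eta\le I_0+4\eta+\gamma$. After $2T$ messages,
\[I(\theta;g,\Pi)\le\gamma/2+2T(4\eta+\gamma)\le4T\gamma+8TB/D .\]
\qedb

\end{document}
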